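# Attainable matrices of linear correlation between random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puccetti's coefficient extends Pearson's correlation to $\mathbb R^d$-valued random vectors, but the matrix of its pairwise values need not be positive semidefinite. We ask which matrices occur when the laws of the vectors can be chosen freely. Consider symmetric matrices $R$ with unit diagonal and all other entries in $(-1,1)$. We show that all those of order $n$ occur if and only if $d\ge n-1$.

Our main result does not involve the order. Let $1-\lambda$ be the least eigenvalue of $R$, and $\sigma$ the largest Euclidean norm of a row of $R-I$. Then $R$ occurs as soon as $d\ge\lceil\lambda/(1-\varepsilon)\rceil+96\sigma^2/\varepsilon^2$ for some $\varepsilon\in(0,1/2]$. In the worst case, neither the limiting coefficient 1 of $\lambda$ nor the exponent of $\sigma$ can be lowered. The proof rests on a one-sided paving theorem of Kadison–Singer type with adaptively chosen lists of colours.

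**MSC:** 62H20 (primary), 15B48, 15A42.
**Keywords:** multivariate correlation, compatibility problem, matrix paving, stable polynomials, sign rank.

## 1 Introduction and motivation

Pearson's correlations between $n$ random variables cannot be prescribed independently of each other. They obey the following classical constraints.

C1. They form a positive semidefinite matrix, and every such matrix with unit diagonal occurs.

C2. If they all equal $-c$, then $c\le1/(n-1)$.

For square integrable random vectors $X,Y$ in $\mathbb R^d$ with invertible covariance matrices, Puccetti (2022) introduced the coefficient

$$\rho(X,Y)=\frac{\operatorname{tr}(\Sigma_{XY})}{\operatorname{tr}\big((\Sigma_X\Sigma_Y)^{1/2}\big)}\in[-1,1].\tag{1.1}$$

He showed that it retains the basic properties of Pearson's coefficient for a *pair* of vectors, and proposed the table of its pairwise values as an input for clustering. We ask what replaces C1 and C2 for such a table.

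**Definition 1.1.** A *candidate* is a symmetric matrix $R=(r_{ij})$ of order $n\ge2$ with $r_{ii}=1$ and $|r_{ij}|<1$ for $i\ne j$. It is *attainable in dimension $d$* if $r_{ij}=\rho(X_i,X_j)$ for some random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with invertible covariance matrices. We put

$$\lambda(R)=1-\lambda_{\min}(R),\qquad \sigma(R)=\max_j\Big(\sum_{i\ne j}r_{ij}^2\Big)^{1/2}.$$

By C1, a candidate is attainable in dimension one exactly when $\lambda(R)\le1$. We prove that a candidate of any order is attainable whenever

$$d\ \ge\ \Big\lceil\frac{\lambda(R)}{1-\varepsilon}\Big\rceil+3\Big\lfloor\frac{32\,\sigma(R)^2}{\varepsilon^2}\Big\rfloor\quad\text{for some }\varepsilon\in(0,1/2].\tag{1.2}$$

Thus any fixed least eigenvalue above $1-d$ guarantees attainability once $\sigma(R)$ is small enough. The threshold $1-d$ cannot be lowered.

### Existing compatibility results

Describing the attainable matrices of a dependence measure is known as the compatibility problem. See Embrechts et al. (2016) for tail dependence, Hofert and Koike (2019) for concordance measures, and Devroye and Letac (2015) and Wang and Zhang (2026) for Spearman's rho. In these problems the attainable matrices are positive semidefinite, and one looks for the additional constraints.

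We know of no study of the problem for (1.1). The failure of C1 does follow from a known phenomenon. If $A,B$ are positive definite and do not commute, then $\rho(X,AX)=\rho(AX,BAX)=1$, whereas $\rho(X,BAX)<1$. Products of such matrices are studied by Ballantine (1968) and, as the holonomy of Gaussian mass transportation, by Abdelgalil and Georgiou (2024). Those results concern chains of perfectly correlated vectors rather than prescribed matrices.

### A paving approach

For diagonal covariance matrices, (1.1) is a weighted mean of $d$ Pearson correlations, with weights depending on the pair of vectors. By choosing the variances, we can make different coordinates responsible for different entries of $R$.

To exploit this we *pave* $R$, that is, split the indices into blocks on which it is positive definite. The blocks are then placed along a line, and the entries joining two blocks are distributed over coordinates lying between them. The paving must leave room for this second step, which is why we need lists of permitted colours.

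Our paving argument uses the method of Marcus et al. (2015). The expected characteristic polynomials, and the use of a lower bound on their roots in the barrier step, come from Leake and Ravichandran (2020). The rescaling of one row at a time adapts an idea of Ravichandran and Srivastava (2021).

#### Summary and some caveats

Section 2 finds the exact dimension in which all candidates of order $n$ are attainable, and gives an asymptotically sharp extension of C2. Section 3 proves (1.2) and its optimality. Section 4 contains further remarks and open problems.

Condition (1.2) is sufficient, and optimality is meant in the worst case. We do not characterize the attainable matrices for $1<d<n-1$. The marginal laws are not prescribed, and our constructions use ill-conditioned covariance matrices.

### Notation and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $B[C]$ for the principal submatrix of $B$ indexed by $C$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

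Since (1.1) depends only on covariances, we may assume that $X_i=A_iN$ for a standard Gaussian vector $N$. Put $\Sigma_i=A_iA_i^\top$, $\rho_{ij}=\rho(X_i,X_j)$ and

$$f_{ij}=\operatorname{tr}\big((\Sigma_i\Sigma_j)^{1/2}\big)=\|\Sigma_i^{1/2}\Sigma_j^{1/2}\|_1=\|A_i^\top A_j\|_1.\tag{1.3}$$

The equalities hold because $\Sigma_i\Sigma_j$, $\Sigma_i^{1/2}\Sigma_j\Sigma_i^{1/2}$ and $A_i^\top\Sigma_jA_i$ have the same nonzero eigenvalues. Multiplying $X_i$ by a positive constant does not change $\rho_{ij}$.

**Lemma 1.1.** *Normalize so that $\operatorname{tr}\Sigma_i=1$. Then $(\rho_{ij}f_{ij})$ is positive semidefinite, $\operatorname{tr}(\Sigma_i^{1/2}\Sigma_j^{1/2})\le f_{ij}\le1$, and for $w\ge0$,*

$$\sum_{i,j}w_iw_jf_{ij}\ge\frac1d\Big(\sum_iw_i\Big)^2.$$

*Proof.* The matrix $(\rho_{ij}f_{ij})=(\mathbb E\langle X_i,X_j\rangle)$ is a Gram matrix. The bounds on $f_{ij}$ follow from $\operatorname{tr}(AB)\le\|AB\|_1\le\|A\|_2\|B\|_2$. Finally, with $S=\sum_iw_i\Sigma_i^{1/2}$, the double sum is at least $\|S\|_2^2\ge(\operatorname{tr}S)^2/d$, and $\operatorname{tr}\Sigma_i^{1/2}\ge1$. □

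We also need the following standard regression construction.

**Lemma 1.2.** *Let $\Gamma$ be a positive definite correlation matrix indexed by $S\subset\{1,\dots,n\}$. For each $j\notin S$, let $S_j\subset S$ and $v_j=(r_{ij})_{i\in S_j}$ satisfy $v_j^\top\Gamma[S_j]^{-1}v_j<1$. Then $\Gamma$ extends to a positive definite correlation matrix of order $n$ with entries $r_{ij}$ for $j\notin S$, $i\in S_j$.*

*Proof.* Let $(\xi_i)_{i\in S}$ have covariance $\Gamma$. Define $\xi_j$ as $v_j^\top\Gamma[S_j]^{-1}(\xi_i)_{i\in S_j}$ plus its own independent noise, of the positive variance needed to make $\operatorname{var}\xi_j=1$. □

## 2 Correlation matrices of a given order

**Theorem 2.1.** *Every candidate of order $n$ is attainable in dimension $d$ if and only if $d\ge n-1$.*

The two directions rest on two lemmas, both of which will be used again.

**Lemma 2.2.** *Let $R$ be a candidate, and let $x_{ik}$, $i\le n$, $k\le d$, be real numbers, called scores. Suppose that:*

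1. *for $i\ne j$, the sum $x_{ik}+x_{jk}$ has a unique maximizer $k=k(i,j)$;*
2. *for each $k$, some positive definite correlation matrix $P_k$ has $(P_k)_{ij}=r_{ij}$ whenever $k(i,j)=k$.*

*Then $R$ is attainable in every dimension at least $d$, by jointly Gaussian vectors with diagonal covariance matrices.*

*Proof.* Additional coordinates can be given very negative scores and $P_k=I$, so it suffices to treat dimension $d$. Let the vectors $(\xi_{ik})_{i\le n}\sim\mathcal N(0,P_k)$ be independent over $k$, and put $X_i=(T^{x_{ik}}\xi_{ik})_{k\le d}$. Then

$$\rho_{ij}=\sum_kw_{ijk}(P_k)_{ij},\qquad w_{ijk}=\frac{T^{x_{ik}+x_{jk}}}{\sum_lT^{x_{il}+x_{jl}}}.$$

As $T\to\infty$, the weight of $k(i,j)$ tends to 1. Hence $\rho_{ij}$ can be made exactly equal to $r_{ij}$ by changing the entries $(i,j)$ and $(j,i)$ of $P_{k(i,j)}$ by $o(1)$. This affects no other pair. For large $T$, all the modified matrices are still positive definite. □

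**Lemma 2.3.** *Let signs $s_{ij}=\pm1$ be given on a set $E$ of pairs $i<j\le n$, and let $1-n^{-4}\le t<1$. There are random vectors in $\mathbb R^d$ with $\rho_{ij}=ts_{ij}$ on $E$ if and only if there are points $u_i\in\mathbb R^d$ with $s_{ij}\langle u_i,u_j\rangle>0$ on $E$.*

*Proof.* Given the points, put $X_i=\xi_iu_i+\eta N_i$. Here the $\xi_i$ have unit variance, and the $N_i$ are standard Gaussian vectors independent of each other and of the $\xi_i$. Then $f_{ij}\to|\langle u_i,u_j\rangle|$ as $\eta\to0$. For small $\eta>0$ we can therefore give $\xi_i,\xi_j$ correlation $tf_{ij}/|\langle u_i,u_j\rangle|$ on $E$, and $t$ on the other pairs. This yields $\rho_{ij}=ts_{ij}$.

Conversely, we take for $(u_i)$ one realization of the Gaussian vectors $(X_i)$. Fix a pair in $E$. Diagonalizing the symmetric part of $s_{ij}A_i^\top A_j$ gives

$$s_{ij}\langle X_i,X_j\rangle=Q_+-Q_-,$$

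where $Q_\pm$ are independent nonnegative combinations of independent $\chi^2_1$ variables. By (1.3), their means $a,b$ satisfy $a+b\le f_{ij}$ and $a-b=tf_{ij}$. Thus $b/a\le1-t$.

If $\mu_l$ are the coefficients of $Q_+$, then for $y>0$,

$$\mathbb P(Q_+\le y)\le e^{1/2}\,\mathbb Ee^{-Q_+/(2y)}=e^{1/2}\prod_l(1+\mu_l/y)^{-1/2}\le\sqrt{ey/a}.$$

By independence and Jensen's inequality, $\mathbb P(Q_+\le Q_-)\le\sqrt{eb/a}\le2n^{-2}$. There are fewer than $n^2/2$ pairs, so with positive probability all signs are correct. □

*Proof of Theorem 2.1.* For $k\le n-1$, take $x_{kk}=n-k$ and all other scores zero. Then $k(i,j)=\min\{i,j\}$. Lemma 1.2 with $S=\{k\}$ provides $P_k$, because $r_{kj}^2<1$. Lemma 2.2 gives sufficiency.

Now let $n\ge d+2$, and suppose that the candidate with all off-diagonal entries $-(1-n^{-4})$ is attainable. Lemma 2.3 gives $u_1,\dots,u_n\in\mathbb R^d$ with negative pairwise inner products. There is a nontrivial relation $\sum a_iu_i=0$ with $\sum a_i=0$. The vector $\sum_{a_i>0}a_iu_i=\sum_{a_j<0}|a_j|u_j$ then has negative inner product with itself, a contradiction. □

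**Example 2.1.** Let $n>d$, $0<c<1$, and let $E_n(c)$ have all off-diagonal entries $-c$. In dimension $d$, it is attainable

$$\text{if }\ c<\frac1{\lceil(n-1)/d\rceil},\qquad\text{and only if }\ c\le\frac d{n-d}.\tag{2.1}$$

For the first claim, split $\{1,\dots,n-1\}$ into sets $C_1,\dots,C_d$ of size at most $m=\lceil(n-1)/d\rceil$. Take $x_{ik}=d+1-k$ for $i\in C_k$, and zero otherwise. Then $k(i,j)$ is the first $k$ for which $C_k$ meets $\{i,j\}$. Lemmas 1.2 and 2.2 apply, since $E_{m+1}(c)$ is positive definite.

For the second claim, Lemma 1.1 gives $0\le\sum_{i,j}\rho_{ij}f_{ij}\le n-c(n^2/d-n)$. Both thresholds reduce to that of C2 when $d=1$, and both are asymptotic to $d/n$ as $n/d\to\infty$.

**Remark 2.1.** Let $S$ be an $n_1\times n_2$ matrix of signs and $n=n_1+n_2$. By Lemma 2.3, $(1-n^{-4})S$ is a table $(\rho(X_i,Y_j))$ in dimension $d$ exactly when some real matrix of rank at most $d$ has sign pattern $S$. For $d=3$, deciding the latter is NP-hard (Bhangale and Kopparty, 2015). So deciding the attainability of a rectangular table in dimension three is NP-hard.

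## 3 Correlation matrices of arbitrary order

**Theorem 3.1.** *Let $R$ be a candidate of any order, and let $0<\varepsilon\le1/2$. Then $R$ is attainable in every dimension*

$$d\ \ge\ \Big\lceil\frac{\lambda(R)}{1-\varepsilon}\Big\rceil+3\Big\lfloor\frac{32\,\sigma(R)^2}{\varepsilon^2}\Big\rfloor,$$

*by jointly Gaussian vectors with diagonal covariance matrices.*

We first prove the paving theorem, then construct the vectors, and finally show that the bound is optimal.

### 3.1 Paving with lists

**Theorem 3.2.** *Let $B\ne0$ be a real symmetric matrix of order $n$ with zero diagonal, largest eigenvalue $\lambda$ and largest Euclidean row norm $\sigma$. Let $q\ge1$ be an integer and $0<\alpha\le1$. For each $j$ and each colouring of $1,\dots,j-1$ with $q$ colours, let a list of at least $\alpha q$ colours be permitted for $j$. Then there is a permitted colouring in which every nonempty colour class $C$ satisfies*

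$$\lambda_{\max}(B[C])<\frac1\alpha\Big(\frac\lambda q+\frac{2\sigma}{\sqrt q}\Big).$$

Without lists, and with both $\lambda$ and $\sigma$ replaced by $\|B\|$, this is the bound that follows from Marcus et al. (2015).

A real polynomial in $z_1,\dots,z_n$ is *stable* if it does not vanish when all $\operatorname{Im}z_i>0$. We use the following standard facts (Wagner, 2011, Sect. 2):

- $\det(Z-B)$ is stable for symmetric $B$, where $Z=\operatorname{diag}(z_1,\dots,z_n)$.
- Products, partial derivatives and real specializations of stable polynomials are stable or zero.
- A stable polynomial in one variable has only real roots.

Single out one variable $t$ of a stable polynomial $P$, and call the others $w$. For real $w$ at which the leading coefficient $c(w)$ is nonzero, write

$$P(t,w)=c(w)\prod_{l=1}^{r}(t-\theta_l(w)),\qquad\bar\theta=\frac1r\sum_l\theta_l.$$

Our polynomials will be averages of products of principal minors of $Z-B$, with $B$ of zero diagonal, in which the number of occurrences of each index is the same in all products. For some integer $b$ and every $w$, they therefore satisfy

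$$u^{-b}P(t,w+u\mathbf1)\longrightarrow t^r\quad\text{coefficientwise, as }u\to\infty.\tag{3.1}$$

**Lemma 3.3.** *Let $P$ be stable and satisfy (3.1).*

*(a) If $P>0$ for $t\ge\zeta$ and $w\ge y$, then $c>0$ for $w\ge y$.*

*(b) Suppose that $c>0$ for $w\ge y$. At each such $w$, all $\theta_l\ge0$, and for each variable $w_i$ there are $\gamma_l\ge0$ with*

$$\frac{\partial_iP}{P}=\frac{\partial_ic}{c}+\sum_l\frac{\gamma_l}{t-\theta_l},\qquad\sum_l\gamma_l=-r\,\partial_i\bar\theta.\tag{3.2}$$

*In particular, $\bar\theta$ is nonincreasing in each variable on $\{w\ge y\}$.*

*Proof.* Factoring $P$ in $w_i$ shows that $\operatorname{Im}(\partial_iP/P)\le0$ when all variables lie in the upper half-plane. By continuity, this persists for $\operatorname{Im}t>0$ and real $w$ with $P(\cdot,w)\not\equiv0$. Hence the real rational function $t\mapsto\partial_iP/P$ is nonincreasing on intervals without poles, and its poles are simple with positive residues.

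(a) Integrating along a ray shows that $P(t,w+u\mathbf1)/P(t,w)$ is nonincreasing in $t\ge\zeta$, for $w\ge y$ and $u\ge0$. For large $u$, its numerator has degree $r$ by (3.1). So the denominator has degree $r$ as well, and $c(w)>0$.

(b) The first identity in (3.2) is the partial fraction expansion. The second follows by comparing coefficients of $1/t$ at infinity.

Suppose that the least root at $w$ is $t_0<0$. The least root at $w+u\mathbf1$ is continuous in $u\ge0$, and tends to $0$ by (3.1). Let $u_0$ be the last value at which it equals $t_0$. For $u>u_0$ all roots exceed $t_0$, so by (3.2) the function $|P/c|(t_0,w+u\mathbf1)$ is positive and nonincreasing. But it tends to zero as $u\downarrow u_0$, a contradiction. □

*Proof of Theorem 3.2.* For a colouring $\pi$, let $B_\pi$ be $B$ with the entries between different colours replaced by zero.

*Step 1: a uniformly random colouring.* Define

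$$P_0=\det(Z-B)^q,\qquad P_j=\frac1{q!}\,\partial_j^{\,q-1}P_{j-1}.$$

Differentiating a principal minor in $z_j$ deletes the index $j$. By Leibniz's rule, the $j$-th operation keeps $j$ in exactly one of the $q$ factors and averages over that choice. Thus all $P_j$ are stable and satisfy (3.1), and $P_n=\mathbb E\det(Z-B_\pi)$ for uniformly random $\pi$.

Put

$$\zeta=\lambda+\sigma\sqrt q,\qquad x=\frac\zeta q+\frac{\sigma^2}{\zeta-\lambda}=\frac\lambda q+\frac{2\sigma}{\sqrt q}.$$

Let $y^j$ have its first $j$ coordinates equal to $x$ and the others equal to $\zeta$. The Schur complement formula gives $((\zeta I-B)^{-1})_{ii}=1/(\zeta-\mu_i)$, where $\mu_i<\zeta$ and $\mu_i\le\sigma^2/(\zeta-\lambda)$. We prove by induction that

$$P_j>0\text{ on }\{z\ge y^j\},\qquad\partial_i\log P_j(y^j)\le\frac q{\zeta-\mu_i}\quad(i>j).\tag{3.3}$$

For $j=0$ this holds because $\zeta I-B$ is positive definite.

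Apply Lemma 3.3 to $P_{j-1}$, with $t=z_j$ and $r=q$. Note that $P_j=c\,(t-\bar\theta)$. When $w$ consists of the other coordinates of $y^{j-1}$, we have $0\le\theta_l<\zeta$, and convexity gives

$$\frac q{\zeta-\bar\theta}\le\sum_l\frac1{\zeta-\theta_l}=\partial_j\log P_{j-1}(y^{j-1})\le\frac q{\zeta-\mu_j}.$$

Hence $\bar\theta\le\mu_j\le x-\zeta/q$. Since $c>0$ and $\bar\theta$ is nonincreasing, $P_j>0$ on $\{z\ge y^j\}$. Moreover, $q(x-\bar\theta)\ge\zeta\ge\zeta-\theta_l$. By (3.2), for $i>j$,

$$\partial_i\log P_j(y^j)=\frac{\partial_ic}c+\sum_l\frac{\gamma_l}{q(x-\bar\theta)}\le\frac{\partial_ic}c+\sum_l\frac{\gamma_l}{\zeta-\theta_l}=\partial_i\log P_{j-1}(y^{j-1}).$$

This proves (3.3). In particular, $P_n>0$ on $\{z\ge x\mathbf1\}$.

*Step 2: choosing from the lists.* Let $D_j$ be diagonal, with its first $j$ entries equal to $1$ and the others equal to $\alpha^{-1/2}$. Once $1,\dots,j$ have been coloured, put

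$$Q_j=\mathbb E\det\big(Z-(D_jBD_j)_\pi\big),$$

where the remaining colours are independent and uniform. This polynomial is stable. Indeed, take the product, over the colours $a$, of the minors of $Z-D_jBD_j$ indexed by the indices of colour $a$ together with $j+1,\dots,n$. Applying $\partial_i^{\,q-1}/q!$ for all $i>j$ gives $Q_j$.

Let $\beta=x/\alpha$. Step 1, applied to $B/\alpha$, shows that $Q_0>0$ on $\{z\ge\beta\mathbf1\}$. Suppose that the same holds for $Q_{j-1}$.

Giving $j$ the colour $a$ would produce a polynomial $Q_j=c(w)(z_j-\theta^a(w))$, with $c$ independent of $a$. Every term of a determinant in which the permutation moves $j$ contains one entry from row $j$ and one from column $j$. As the diagonal of $B$ is zero,

$$Q_{j-1}=c(w)\Big(z_j-\frac1{\alpha q}\sum_{a=1}^q\theta^a(w)\Big).$$

By Lemma 3.3(a), $c>0$ for $w\ge\beta\mathbf1$. By part (b), each $\theta^a$ is nonnegative and nonincreasing there. Also $\sum_a\theta^a(\beta\mathbf1)<\alpha q\beta$, so every list of at least $\alpha q$ colours contains one with $\theta^a(\beta\mathbf1)<\beta$. This choice keeps $Q_j$ positive on $\{z\ge\beta\mathbf1\}$.

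At the end, $\det(tI-B_\pi)>0$ for all $t\ge\beta$, as required. □

### 3.2 From a paving to random vectors

**Proposition 3.4.** *Let $R$ be a candidate. Give each index a site $p(i)\in\{1,\dots,g\}$, and split the indices at each site into $m$ possibly empty blocks. Suppose that, for some $0<\delta\le1/6$, we have $R[C]\succeq\delta I$ for every block $C$, and*

$$\sum_{i<j:\ |p(i)-p(j)|\le a}r_{ij}^2<\delta(2a+1)\quad\text{for all }j\text{ and all integers }a\ge0.\tag{3.4}$$

*Then the hypotheses of Lemma 2.2 hold with $d=gm+2(g-1)$.*

*Proof.* We use one coordinate for each block, and two *link* coordinates $(h,+)$ and $(h,-)$ for each $h\in\{\frac32,\frac52,\dots,g-\frac12\}$. Scores will be triples, whose sums are compared lexicographically. They become real scores upon taking their inner product with $(M^2,M,1)$ for large $M$.

Each coordinate has a set of *sources* and a first score:

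| Coordinate | Sources | First score of $i$ |
|---|---|---|
| Block $C$ at site $b$ | $C$ | $0$ if $p(i)=b$, otherwise $-g$ |
| $(h,+)$ | $\{i:p(i)<h\}$ | $-\lvert p(i)-h\rvert$ |
| $(h,-)$ | $\{i:p(i)>h\}$ | $-\lvert p(i)-h\rvert$ |

The second score of $i$ is $n+1-i$ if $i$ is a source, and zero otherwise.

Let $i<j$. If $p(i)=p(j)$, the first scores select the blocks at that site, and the second scores select the block containing $i$. If $p(i)\ne p(j)$, the first scores select the links between the two sites. The second scores retain those for which $i$ is the source.

*Distributing entries over the links.* We treat the links $(h,+)$, the others being symmetric under reflection of the sites. Fix a permutation $\tau$ of $\{1,\dots,n\}$ such that $p(i)<p(i')$ implies $\tau(i)<\tau(i')$.

For fixed $j$, list the indices $i<j$ with $p(i)<p(j)$ in decreasing order of $\tau$, and give them masses $r_{ij}^2<1$. Put them successively into bins, starting a new bin whenever the mass of the current one would reach 1.

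Suppose that $i$ lands in bin $t$, and put $a=p(j)-p(i)\ge1$. Each of the first $t-1$ bins, together with the first item of the next, has mass at least 1. So the items up to and including $i$ have total mass at least $(t-1)/2$. Their sites are within distance $a$ of $p(j)$, so by (3.4) this mass is less than $a/2$. Therefore $t\le a$, and

$$h_j(i):=p(j)-t+\tfrac12$$

lies between $p(i)$ and $p(j)$. Also, $h_j(i)$ is nondecreasing in $\tau(i)$.

Let $b_{jh}=\frac12+\max\{\tau(i):h_j(i)\le h\}$, with $\max\emptyset=0$. At $(h,+)$, give a source $i$ the third score $h\tau(i)$, and a non-source $j$ the third score $-\sum_{h'<h}b_{jh'}$. Between the two sites, passing from $h$ to $h+1$ changes the sum of these scores by $\tau(i)-b_{jh}$. This is positive for $h<h_j(i)$ and negative otherwise. Hence $k(i,j)=(h_j(i),+)$. Third scores at the blocks are zero.

*The matrices $P_k$.* Apply Lemma 1.2 with $S$ the sources of $k$ and $S_j=\{i\in S:k(i,j)=k\}$.

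At a link, take $\Gamma=I$. Every pair assigned to it joins a source to a non-source. Each nonempty $S_j$ is a single bin, so $|v_j|^2<1$.

At a block $C$, take $\Gamma=R[C]$. For $j\notin C$, the set $S_j$ consists of indices $i<j$ at the site of $j$. By (3.4) with $a=0$, we have $v_j^\top\Gamma[S_j]^{-1}v_j\le|v_j|^2/\delta<1$. □

*Proof of Theorem 3.1.* The case $R=I$ is trivial. Otherwise, write $\lambda=\lambda(R)$ and $\sigma=\sigma(R)$, and put

$$\delta=\varepsilon/4,\qquad g=\lfloor2\sigma^2/\delta^2\rfloor+1,\qquad L=\lceil\lambda/(1-\varepsilon)\rceil.$$

Let $q=gm$ be the least multiple of $g$ with $q\ge L$. We regard the $q$ colours as $m$ blocks at each of $g$ sites.

Given the colours of $1,\dots,j-1$, let $\nu$ be the measure on $\mathbb Z$ placing mass $r_{ij}^2$ at $p(i)$ for each $i<j$. Its total mass is at most $\sigma^2$. Forbid a site to $j$ if it is the centre of an integer interval $J$ with $\nu(J)\ge\delta|J|$. Any other site satisfies (3.4).

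We count the forbidden sites as in the Hardy–Littlewood maximal inequality. Choose one such interval for each, and pass to a minimal subfamily with the same union. No integer lies in more than two of its members. Thus at most $2\sigma^2/\delta<\delta g$ sites are forbidden.

Theorem 3.2 now applies to $B=I-R$ with $\alpha=1-\delta$. Since $\lambda/q\le1-4\delta$ and $2\sigma/\sqrt q\le\sqrt2\,\delta$, every nonempty block satisfies

$$\lambda_{\max}(B[C])<\frac{1-2\delta}{1-\delta}\le1-\delta.$$

Hence $R[C]\succeq\delta I$. Proposition 3.4 and Lemma 2.2 complete the proof, because $q+2(g-1)\le L+3(g-1)$. □

### 3.3 Optimality

**Corollary 3.5** (The threshold $1-d$)**.** *Fix $d\ge1$.*

1. *A candidate is attainable in dimension $d$ if $\lambda_{\min}(R)>1-d$ and $\sigma(R)\le\frac16\min\{\frac12,\,1-\lambda(R)/d\}$.*
2. *For every $\ell<1-d$, there are candidates with $\lambda_{\min}(R)=\ell$ and arbitrarily small $\sigma(R)$ that are not attainable in any dimension at most $d$.*

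*Proof.* For the first claim, take $\varepsilon=\min\{\frac12,1-\lambda(R)/d\}$ in Theorem 3.1. For the second, take $E_n(c)$ with $c=(1-\ell)/(n-1)$. Its least eigenvalue is $\ell$, and $\sigma=(1-\ell)/\sqrt{n-1}$. For large $n$ it violates the necessary condition in (2.1). □

**Corollary 3.6** (Quadratic growth)**.** *For $s\ge1$, every candidate with $\|R-I\|\le s$ is attainable in every dimension $d\ge387s^2$. For all sufficiently large $s$, some such candidate is not attainable in any dimension $d\le s^2/100$.*

*Proof.* Both $\lambda(R)$ and $\sigma(R)$ are at most $s$. With $\varepsilon=1/2$, the bound of Theorem 3.1 is at most $2s+1+384s^2\le387s^2$.

The lower bound combines Lemma 2.3 with the counting argument of Alon et al. (1985). By Warren (1968), $K$ real polynomials of degree at most two in $v\le K$ variables have at most $(8eK/v)^v$ strict sign patterns.

Let $n=\lceil s^2/5\rceil$ and $d=\lfloor n/20\rfloor$. The pairwise inner products of $n$ points of $\mathbb R^d$ then have at most

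$$(4en/d)^{nd}\le(80e)^{n^2/20}<2^{2n^2/5}$$

strict sign patterns, a vanishing fraction of all $2^{n(n-1)/2}$ patterns.

A symmetric matrix $S$ with zero diagonal and independent uniform signs above it has norm $(2+o(1))\sqrt n$ in probability (Füredi and Komlós, 1981). For large $s$, some $S$ with $\|S\|\le s$ is therefore not among these patterns. By Lemma 2.3, $I+(1-n^{-4})S$ is not attainable in any dimension at most $n/20$. □

In particular, no bound of the form $C(1+\lambda(R)+\sigma(R)^b)$ with $b<2$ can replace that of Theorem 3.1.

## 4 Final discussion and further extensions

For a fixed order $n$, all constraints on candidates disappear exactly at $d=n-1$. For arbitrary order, Theorem 3.1 extends the sufficiency part of C1 through the two quantities $\lambda(R)$ and $\sigma(R)$. We conclude by explaining why the first alone cannot decide attainability.

**The least eigenvalue alone**

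A candidate can be arbitrarily close to positive semidefinite and still require a large dimension.

**Example 4.1.** Fix $d$ and $\eta\in(0,1)$. For large $m$, random sign vectors and Hoeffding's inequality give $n=\lfloor e^{m/16}\rfloor$ unit vectors $u_i\in\mathbb R^m$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$. The candidate

$$R=(1+\eta)(\langle u_i,u_j\rangle)-\eta I$$

has least eigenvalue $-\eta$, and so does each principal submatrix of order $m+1$.

Suppose that $R$ is attainable in dimension $d$, with $\operatorname{tr}\Sigma_i=1$. The matrices $\Sigma_i^{1/2}$ lie on the Frobenius unit sphere. This sphere is covered by sets of diameter $\sqrt{\eta/m}$ whose number is polynomial in $m$. For large $m$, one set therefore contains $m+1$ of the matrices.

For the corresponding indices, Lemma 1.1 gives $0\le1-f_{ij}\le\eta/(2m)$. Their submatrix of $R$ is thus within $\eta/2$, in operator norm, of the positive semidefinite matrix $(r_{ij}f_{ij})$. This is a contradiction.

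In the other direction, attainable matrices can have very negative eigenvalues. Let $d+1$ divide $n$. Apply Lemma 2.3 to the vertices of a centred regular simplex in $\mathbb R^d$, each repeated $n/(d+1)$ times. As $t\to1$, the common row sum of the resulting matrix tends to $-n(d-1)/(d+1)$.

**Ill-conditioned covariance matrices**

Suppose that all $\Sigma_i$ have trace one and condition number at most $\kappa$. Apply the weighted Pólya–Szegő inequality to the eigenvalues of $\Sigma_i^{1/2}$ and $\Sigma_j^{1/2}$, with the squared inner products of their eigenvectors as weights. It gives $f_{ij}\ge2\sqrt\kappa/(1+\kappa)$. So $R$ is entrywise within $1-2\sqrt\kappa/(1+\kappa)$ of the Pearson correlation matrix $(r_{ij}f_{ij})$. Large entrywise departures from C1 therefore require anisotropic covariances.

**Dissimilarities for clustering**

Every covariance matrix of order $nd$ is the sample covariance matrix of some $nd+1$ observations, so our constructions also apply to the sample version of (1.1). By Theorem 2.1, any symmetric table of dissimilarities in $(0,1)$ between $d+1$ units arises from $(1-\hat\rho)/2$. For $d\ge2$, a clustering method based on this quantity cannot assume a triangle inequality, either for it or for its square root.

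### Open problems

The exact equicorrelation threshold between the two bounds in (2.1) remains to be found. We also do not know the best constant in Corollary 3.6, or how fast the required dimension grows with $\sigma(R)$ when $\lambda(R)$ stays bounded. Finally, one could ask for the analogue of Theorem 3.1 under a bound on the condition numbers, or for the rank version of (1.1).
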